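# Sample Size Thresholds for Relational Bayesian Network Scores with Many Parents

Claude

*Autonomous unpublished manuscript*

## Abstract

Schulte and Gholami compare Bayesian network structures on relational data by a gain in frequency log-likelihood, minus a penalty. We ask how large the compared families can grow before every such comparison loses uniform consistency. For each population variable, count the joint values of the terms that contain it, and let $W$ be the sum of these counts. Suppose that the child is Boolean and each variable has its own population, sampled independently $N$ times. Then $N/W\to\infty$ suffices, even when the conditional probability table is exponentially larger than $W$.

We prove a matching lower bound for every connected family of unary and binary terms with an attribute on each variable, when the tested edge joins two Boolean terms that share a variable. For these families no penalty works unless $N/W\to\infty$, and no estimator of the gain is accurate with $o(W/\log W)$ individuals per population.

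For a single undirected network, we show that $\Theta(k2^k)$ sampled vertices are necessary and sufficient to learn the distribution of $k$-vertex induced subgraphs to a small constant total variation error, although there are $2^{\Theta(k^2)}$ such subgraphs.

**keywords:** Model Selection, Statistical-Relational Learning, Bayesian Networks, Sample Complexity

## Introduction

Score-based learning of a Bayesian network (BN) repeatedly decides whether a node should receive one more parent. For multi-relational data, Schulte and Gholami (n.d.; 2017) base this decision on a *normalized gain*: the increase in frequency log-likelihood, minus a penalty computed from the numbers of parameters and groundings. Their consistency analysis holds the family of the node fixed. A relational learner, however, can keep enlarging a family by following relationships to new population variables. This raises two questions.

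**Sufficiency.** How many individuals make the likelihood gain reliable for a large family?

**Necessity.** Could another penalty, or another use of the database, manage with fewer?

Parameters and groundings do not determine the answers. Connect $k$ population variables by Boolean relationships, once as a chain and once as a star, and give each variable a Boolean attribute. The two parent sets have the same number of configurations and the same number of groundings. We show that the threshold is $\Theta(k)$ individuals per population for the chain and $\Theta(2^k)$ for the star.

*Approach.* Overfitting is controlled by the information that one random grounding carries about which individuals were sampled. An individual can pass on such information only through the terms in which it occurs. This gives an upper bound that is a sum over population variables, whereas the table size is a product over terms. For the lower bounds we construct populations with rare individuals who use nearly all of these terms to display a label. Hidden signs carry their influence to the child, however distant it is.

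*Contributions.*

1. A necessary and sufficient condition for some penalized likelihood gain to be uniformly locally consistent, for every sequence of *admissible* families (Theorem 1). These are the connected families described in the abstract; see Definition 3. Sufficiency extends to any arity and to many self-joins.
2. For the same families, lower bounds of order $W/\log W$ for every estimator of the gain, and $W^{2/3}$ for every gain function that only has to recognize exact independence (Theorem 2).
3. The sample complexity $\Theta(k2^k)$ for learning the joint distribution of all edges among $k$ vertices of one network, at small constant error (Theorem 3).

*Paper Organization.* After related work and notation, we define the load of a family and state the threshold theorem. We then prove the upper bounds, followed by the lower bounds. The last technical section treats a single network.

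## Related Work

*Relational BN Scores.* The frequency log-likelihood is due to Schulte (2011). Schulte and Gholami adapt local consistency (Chickering and Meek 2002) to gain functions. Jensen and Neville (2002) observed that linkage makes the number of relational instances overstate the available evidence. For i.i.d. data, BN sample complexity was studied by Friedman and Yakhini (1996).

*Effective Sample Size.* The closest finite-sample results that we know are those of Kuželka et al. (2018) and Kuželka, Wang, and Schockaert (2018). As in Hoeffding (1963), they treat $N$ individuals as $\lfloor N/k\rfloor$ independent groundings. Applied to all events of a family, this approach requires $N$ to exceed the number of table cells. That number is $2^{\Theta(k)}$ for a chain and $2^{\Theta(k^2)}$ for a complete graph. Our bounds replace these requirements by $k$ and $k2^k$.

*Large Alphabets.* With one population variable, our upper bound is the usual bias bound for empirical entropy (Paninski 2003). With separate populations, it is a soft covering estimate in the spirit of multiple-access resolvability (Steinberg 1998). Two of our lower bounds are reductions from known i.i.d. testing bounds, stated where they are used. Masking a bit by products of random signs is familiar from randomized encodings (Applebaum, Ishai, and Kushilevitz 2006).

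*Subgraph Sampling.* Sampled subgraph distributions underlie graph limit theory (Lovász 2012). Shervashidze et al. (2009) estimate them from independent subgraphs, with a sample bound proportional to the number of subgraph types. Klusowski and Wu (2018) study the estimation of individual motif counts. We know of no earlier determination of the number of vertices needed for the whole distribution.

## Background and Notation

Logarithms are natural. We write $H$, $I$, $\mathrm{KL}$ and $\mathrm{TV}$ for entropy, mutual information, Kullback–Leibler divergence and total variation distance.

### Relational Data

A **structure** $w$ assigns a probability space, the **population**, to each type. It assigns to each functor a measurable function into a prescribed finite domain with at least two values. A **database** $\mathcal D$ is obtained by drawing $N_\tau$ individuals independently from the population of each type $\tau$ and recording all functor values among them. Repeated draws count as different individuals.

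A **family** $F=(Z,X,\mathbf Y)$ is a list of first-order terms without constants. Here $Z$ is the child, $\mathbf Y$ lists its current parents, and $X$ is a candidate parent. The family has $k$ population variables, of which $k_\tau\le N_\tau$ have type $\tau$. We write $N_A$ for the sample size of the type of variable $A$. A family is **separated** if its variables have distinct types.

A **grounding** assigns distinct database individuals to the variables. Distinctness is automatic for separated families; for self-joins it is the convention of Kuželka et al. (2018). The **database frequency** $P_{\mathcal D}$ is the law of $F$ under a uniformly random grounding. The true distribution $p$ is the law of $F$ when the variables are drawn independently from their populations. Thus $\mathbb E P_{\mathcal D}=p$.

### Gain Functions

The frequency log-likelihood of $Z$ given $\mathbf Y$ is $-H_{P_{\mathcal D}}(Z\mid\mathbf Y)$. The empirical and true likelihood gains of the edge $X\to Z$ are therefore

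$$\hat g=I_{P_{\mathcal D}}(Z;X\mid \mathbf Y),\qquad g=I_p(Z;X\mid\mathbf Y).$$

A **gain function** $\Delta$ is any real function of the family and the database. It is a **penalized gain** if $\Delta=\hat g-\lambda$, where $\lambda$ depends only on the family and the sample sizes. The normalized AIC and BIC gains have this form. When families change with the sample size, no single structure can be held fixed, so we use a uniform version of local consistency.

**Definition 1** *Along a sequence of families and sample sizes, $\Delta$ is **uniformly locally consistent** if*

1. *$\sup_{w:\,g=0}\Pr(\Delta\ge0)\to0$, and*
2. *$\sup_{w:\,g\ge\varepsilon}\Pr(\Delta\le0)\to0$ for every $\varepsilon>0$.*

*Example.* The normalized BIC penalty is too small even for a fixed structure. Let $\mathbf Y$ be empty, and let $Z=Age(User)$ and $X=Rating(User,Movie)$ be independent fair bits determined by the user. With $N$ users and $N$ movies, $2N\hat g$ converges in law to $\chi^2_1$, while the penalty is $O(\log N/N^2)$. The redundant edge is accepted with probability tending to one. Hence the consistency theorem of Schulte and Gholami does not hold as stated under this sampling scheme, and we do not use it.

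## Relational Model Comparison

### The Load of a Family

**Definition 2** *The **capacity** $T_A$ of a population variable $A$ is the product of the domain sizes of the terms of $F$ that contain $A$. The **total capacity** and the **load** are*

$$W=\sum_A T_A,\qquad \rho=\sum_A\frac{T_A}{N_A}.$$

For i.i.d. data there is one variable, and $\rho$ is the number of table cells per observation. Our lower bounds apply to the following families.

**Definition 3** *A separated family with distinct functors and sample sizes at least 2 is **admissible** if:*

1. *Every term contains one or two variables.*
2. *The terms $Z$ and $X$ are Boolean and share a variable $O$ that occurs in $\mathbf Y$.*
3. *Every variable of $\mathbf Y$ has a unary term in $\mathbf Y$, and the binary terms of $\mathbf Y$ connect these variables.*
4. *Any variable outside $\mathbf Y$ has sample size at least $N_O$.*

The last condition allows edges that add a population variable. The parents may have any domain sizes.

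**Theorem 1** *Along any sequence of admissible families and sample sizes, a uniformly locally consistent penalized gain exists if and only if $\rho\to0$. In that case $\lambda=\rho\ln(1/\rho)$ works. Every penalty that works is eventually at least $c\rho$, for an absolute constant $c>0$.*

The proof is completed after Theorem 2. Table 1 gives examples.

| Relationships | Parents | Parent configurations | Groundings | Threshold $W$ |
|---|---|---|---|---|
| Chain | $2k-1$ | $2^{2k-1}$ | $N^k$ | $\Theta(k)$ |
| Star | $2k-1$ | $2^{2k-1}$ | $N^k$ | $\Theta(2^k)$ |
| Square grid | $\Theta(k)$ | $2^{\Theta(k)}$ | $N^k$ | $\Theta(k)$ |
| Complete graph | $k(k+1)/2$ | $2^{k(k+1)/2}$ | $N^k$ | $\Theta(k2^k)$ |

Table 1: Separated Boolean families with one parent attribute per variable and $N$ individuals per population. The terms $Z$ and $X$ are further attributes of one variable. Some penalty is uniformly locally consistent exactly when $N/W\to\infty$.

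## Consistency Analysis

The central quantity is

$$\kappa=\mathbb E\,\mathrm{KL}(P_{\mathcal D}\|p)=H(p)-\mathbb E H(P_{\mathcal D}).$$

It is the bias of the frequency log-likelihood of a complete BN on the terms of $F$. This section allows any arities and repeated functors.

**Proposition 1** *The following hold for every structure.*

*(a) If the family is separated, then $\kappa\le\rho$.*

*(b) Suppose the variables can be colored with $d$ colors so that no term contains two variables of the same type and color. If $d\rho\le1$, then $\kappa\le2d\rho$.*

*(c) Suppose all $k\ge2$ variables have the same type, and every pair of them is the variable set of some term. If $\rho\le1$, then $\kappa\le128\rho$.*

Part (b) covers chains within one population, with $d=2$. In the setting of (c), coloring would lose a factor $k$, so a different argument is needed.

### Separate Populations and Sparse Self-Joins

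*Proof of (a) and (b).* We first analyze a modified experiment. Partition the variables into classes $C$, each of a single type, so that no term contains two variables of one class. Give each class its own independent list $D_C$ of $n_C\ge|C|$ draws, and let $D$ collect these lists. Let $\gamma=(\gamma_C)_C$ be a uniform grounding in which each class uses its own list.

Let $\hat P$ be the law of $F$ given $D$. The unconditional law of $F$ is $p$, so $\mathbb E\,\mathrm{KL}(\hat P\|p)=I(D;F)$. Order the classes, and write $-C$ for all classes other than $C$. Since $D_C$ is independent of $(D_{-C},\gamma_{-C})$, the chain rule gives

$$I(D;F)=\sum_C I(D_C;F,D_{<C})\le\sum_C I(D_C;F\mid D_{-C},\gamma_{-C}).$$

Fix $(D_{-C},\gamma_{-C})$, and list $C$ as $A_1,\dots,A_s$. Let $F_l$ be the joint value of the terms containing $A_l$. It is a function of the individual assigned to $A_l$ alone and has at most $T_{A_l}$ values. The $F_l$ are independent, and together they determine $F$. Hence the summand for $C$ is at most

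$$\sum_l\big[H(F_l)-H(F_l\mid D_C,\gamma_{A_1},\dots,\gamma_{A_{l-1}})\big].$$

The $l$-th bracket is the expected KL divergence of an empirical law of $F_l$ from its true law. The empirical law is formed from the $n_C-l+1$ unused draws. Bounding KL by the $\chi^2$ divergence shows that the bracket is at most $(T_{A_l}-1)/(n_C-l+1)$. Therefore

$$\mathbb E\,\mathrm{KL}(\hat P\|p)\le\sum_C\sum_{A\in C}\frac{T_A}{n_C-|C|+1}.\tag{1}$$

Singleton classes give (a).

For (b), use one class for each type and color. From the sample of type $\tau$, choose $d$ disjoint blocks of size $\lfloor N_\tau/d\rfloor$ uniformly at random. The average of $\hat P$ over this choice is $P_{\mathcal D}$. By convexity, the right side of (1) bounds $\kappa$. Since $T_A\ge2$, the assumption $d\rho\le1$ gives $N_\tau\ge2dk_\tau$. Each denominator is thus at least $N_\tau/d-k_\tau\ge N_\tau/(2d)$. ∎

### Dense Self-Joins

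Under the assumptions on the family in (c), fix any database with $n>k$ individuals, and let $\gamma$ be a uniform grounding. For a value $x$ of $F$ with positive frequency, let $\pi_x(i)$ be the probability that $\gamma$ uses individual $i$, given $F=x$. The next lemma bounds the expected overlap of two groundings that are conditionally independent given their common value of $F$.

**Lemma 1** *With $\beta=W/(n-k)$, we have $\mathbb E\sum_i\pi_F(i)^2\le16\beta$.*

*Proof.* For each $x$, let $q_x$ be any probability distribution on the individuals. We claim that for $1\le m\le k$,

$$\mathbb E\sum_{|S|=m}\ \prod_{A\in S}q_F(\gamma_A)\le 2^{-\binom m2}\frac{\beta^m}{m!},\tag{2}$$

where $S$ ranges over sets of variables.

Fix $S$ and the grounding outside $S$. Each pair in $S$ has a term whose domain size is counted twice in $\prod_{A\in S}T_A$. So $F$ can now take at most $2^{-\binom m2}\prod_{A\in S}T_A$ values. The grounding of $S$ is uniform on at least $(n-k)^m$ tuples. For each fixed $x$, the product $\prod_{A\in S}q_x(\gamma_A)$ sums to at most 1 over these tuples. Summing over $S$, and using $\sum_{|S|=m}\prod_{A\in S}T_A\le W^m/m!$, proves (2).

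The numbers $\pi_x(i)$ sum to $k$. Divide $(0,k]$ into consecutive left-open, right-closed intervals of these lengths, in decreasing order. Let $h_x(t)$ be the length of the interval containing $t$, and put $h_x(t)=0$ for $t>k$. Then $h_x$ is nonincreasing and $\sum_i\pi_x(i)^2=\int_0^\infty h_x$.

First take $q_x(i)$ to be half the length of the part of interval $i$ that lies in $(0,2]$. Then $\int_0^2h_x=2\sum_iq_x(i)\pi_x(i)$. So (2) with $m=1$ gives $\mathbb E\int_0^2h_F\le2\beta$.

Next fix $m\ge1$ with $2m\le k$. Let $B_x$ consist of the individuals whose intervals meet $(0,2m]$, and let $s_x\ge2m$ be the total length of those intervals. Then $|B_x|\le s_x/h_x(2m)$. Given $F=x$, the number $K$ of variables grounded in $B_x$ has mean $s_x$. By Jensen's inequality,

$$\mathbb E\Big[m!\tbinom Km\,\Big|\,F=x\Big]\ge\mathbb E\big[(K-m)_+^m\mid F=x\big]\ge(s_x/2)^m .$$

Apply (2) with $q_x$ uniform on $B_x$. Its sum over $S$ equals $\binom Km|B_F|^{-m}$, so

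$$\mathbb E\,\big(h_F(2m)/2\big)^m\le2^{-\binom m2}\beta^m .$$

Another application of Jensen's inequality gives $\mathbb E h_F(2m)\le2\beta\,2^{-(m-1)/2}$. Consequently

$$\mathbb E\int_0^\infty h_F\le2\beta+4\beta\sum_{m\ge1}2^{-(m-1)/2}<16\beta.\qquad∎$$

*Proof of Proposition 1(c).* Let $N$ be the sample size; $\rho\le1$ implies $N\ge2k$. Let $P_n$ be the database frequency for $n$ draws, and put $\eta_n=\mathbb EH(P_n)$. Part (b) with $d=k$ shows that $\eta_n\to H(p)$. Hence $\kappa=\sum_{n>N}(\eta_n-\eta_{n-1})$.

Deleting individual $i$ gives the frequency

$$P_n^{-i}(x)=P_n(x)\,\frac{1-\pi_x(i)}{1-k/n}.$$

Each $P_n^{-i}$ is distributed as $P_{n-1}$, and their average is $P_n$. Bounding KL by $\chi^2$, we obtain

$$\eta_n-\eta_{n-1}=\frac1n\,\mathbb E\sum_i\mathrm{KL}(P_n^{-i}\|P_n)\le\frac{n}{(n-k)^2}\,\mathbb E\sum_i\Big(\pi_F(i)-\frac kn\Big)^2 .$$

The last sum equals $\sum_i\pi_F(i)^2-k^2/n$. By Lemma 1, the increment is at most $16nW/(n-k)^3\le128W/n^2$. Summing over $n>N$ gives $\kappa\le128W/N$. ∎

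### From Frequencies to Gains

**Proposition 2** *If $g=0$, then $\mathbb E\hat g\le\kappa$. If $Z$ has $r$ values and $\rho\le1$, then for any $g$,*

$$\mathbb E|\hat g-g|\le\kappa+2(\ln r+2)\sqrt\rho .$$

*Proof.* Put $\ell=\ln p(z\mid x,\mathbf y)-\ln p(z\mid\mathbf y)$, so that $g=\mathbb E_p\ell$. Then

$$\hat g=\mathbb E_{P_{\mathcal D}}\ell+K_1-K_0,$$

where $K_1$ and $K_0$ are the conditional KL divergences of $P_{\mathcal D}$ from $p$ for $Z$ given $(X,\mathbf Y)$ and for $Z$ given $\mathbf Y$. Both lie in $[0,\mathrm{KL}(P_{\mathcal D}\|p)]$. If $g=0$, then $\ell=0$ almost surely, which proves the first claim.

For either conditioning set, $\Pr(-\ln p(Z\mid\cdot)>t)\le re^{-t}$. It follows that $(\mathbb E_p\ell^2)^{1/2}\le2(\ln r+2)$. Following Hoeffding (1963), choose $m=\min_\tau\lfloor N_\tau/k_\tau\rfloor$ disjoint groundings at random. Their values are i.i.d. with law $p$. Given the database, their average of $\ell$ has expectation $\mathbb E_{P_{\mathcal D}}\ell$. So $\mathbb E_{P_{\mathcal D}}\ell$ has mean $g$ and variance at most $\mathbb E_p\ell^2/m$. Finally, $N_\tau/k_\tau\ge2/\rho$ gives $m\ge1/\rho$. ∎

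**Corollary 1** *In each case of Proposition 1, with $r$ and $d$ bounded, $\hat g-\rho\ln(1/\rho)$ is uniformly locally consistent whenever $\rho\to0$.*

*Proof.* By Markov's inequality, the two error probabilities in Definition 1 are $O(1/\ln(1/\rho))$ and $O(\sqrt\rho/\varepsilon)$. ∎

## Lower Bounds

**Theorem 2** *There are absolute constants $c>0$ and $W_0$ such that the following hold for every admissible family.*

*(a) Some structure has $g=0$ and $\Pr(\hat g\ge c\min\{1,\rho\})\ge c$.*

*Now suppose also that all sample sizes equal $N$ and that $W\ge W_0$.*

*(b) For every estimator $\tilde g$ computed from the database, some structure has*

$$\Pr\Big(|\tilde g-g|\ge c\min\Big\{1,\frac{W}{N\ln W}\Big\}\Big)\ge\frac1{10}.$$

*(c) If $N\le cW^{2/3}$, every gain function errs with probability at least $1/10$ on some structure with $g=0$ or on some structure with $g\ge c$.*

### The Construction

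Choose a spanning tree of binary terms of $\mathbf Y$, rooted at $O$. For $A\ne O$, call the tree term leading from $A$ towards the root the **link** of $A$, and call its other variable $A^\uparrow$. For each variable of $\mathbf Y$, choose a unary parent as its **flag**. Designate a default value $0$ for each parent that is not a link. If a link has $r$ values, identify $2\lfloor r/2\rfloor$ of them with the pairs in $\{\pm1\}\times\{1,\dots,\lfloor r/2\rfloor\}$.

A **label** for $A$ has one coordinate for each parent that contains $A$:

- for the flag of $A$, a nonzero value;
- for the link of $A$, a number in $\{1,\dots,\lfloor r/2\rfloor\}$;
- for every other such parent, an arbitrary value.

Let $\mathcal L_A$ be the set of these labels, regarded as disjoint for different $A$. Relative to $T_A$, the flag loses a factor of at most 2, the link at most 3, and the omission of $Z,X$ at most 4. So $|\mathcal L_A|\ge T_A/24$. Variables outside $\mathbf Y$ contribute at most $4/N_O\le T_O/(2N_O)$ to the load. Hence

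$$\sum_{A\text{ in }\mathbf Y}\frac{|\mathcal L_A|}{N_A}\ge\frac{\rho}{36}.\tag{3}$$

An individual for $A$ has a sign $s_A\in\{\pm1\}$. It is either **ordinary**, or **special** with a label in $\mathcal L_A$. Ordinary individuals have fair signs. An individual for $O$ also has an independent fair sign $b$. The terms are defined as follows.

- $X=b$ and $Z=b\,s_O$. Any second argument is ignored.
- A parent that is not a link shows the relevant label coordinate if exactly one of its variables is special. Otherwise it shows $0$.
- If $A^\uparrow$ is special, the link of $A$ shows the relevant label coordinate of $A^\uparrow$. Otherwise it shows $(s_{A^\uparrow}s_A,\,a)$, where $a$ is the label coordinate of $A$ if $A$ is special, and $a=1$ if not.

The flags reveal which variables are special. If $A$ is the only special variable, then $\mathbf Y$ reveals its label. It also reveals $s_Os_A$, as the product of the link signs between $O$ and $A$.

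Let $\theta_j$ be the mean sign of an individual with label $j$. Put $\psi(\theta)=\ln2-H(s)$, where $s$ is a sign with mean $\theta$. This function is even and satisfies $\theta^2/2\le\psi(\theta)\le|\theta|$. Since $b$ is fair and independent of $(s_O,\mathbf Y)$,

$$g=\mathbb E\,\psi\big(\mathbb E[s_O\mid\mathbf Y]\big).\tag{4}$$

The parents do not change when all signs $s_A$ are reversed. Thus $\mathbb E[s_O\mid\mathbf Y]=0$ when no variable is special, and $g=0$ if all $\theta_j=0$.

Suppose that only $A$ is special, with label $j$. Delete the proper descendants of $A$ from the tree. The parents determine the remaining signs up to a common reversal, and only $s_A$ is biased. Hence $\mathbb E[s_O\mid\mathbf Y]=\pm\theta_j$.

### Spurious Likelihood Gain

*Proof of Theorem 2(a).* Give each label in $\mathcal L_A$ weight $1/N_A\le1/2$. Keep a maximal set of labels whose total weight $\rho'$ is at most 1. By (3), $\rho'\ge\min\{1,\rho\}/36$.

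Let each kept label of $A$ have probability $1/(4N_A)$, and let all other individuals be ordinary. Make all signs fair, so that $g=0$. Write $\delta_A$ for the probability that $A$ is special, and put $\delta=\sum_A\delta_A=\rho'/4\le1/4$.

Let $U\le\hat g$ be the sum of $P_{\mathcal D}(\mathbf y)\,I_{P_{\mathcal D}}(Z;X\mid\mathbf Y=\mathbf y)$ over the values $\mathbf y$ with exactly one special variable. To bound $\mathbb EU$, we may by symmetry consider the grounding that uses the first draw of each type. Fix a kept label $j\in\mathcal L_A$. With probability at least $\frac34\cdot\frac1{4N_A}$, this grounding has label $j$ at $A$ and is ordinary elsewhere. Condition on that event, and let $\mathbf y$ be the resulting parent value.

*Case $A=O$.* With probability at least $\frac18\cdot\frac34$, exactly one other draw has label $j$. With a further probability $\frac14$, it has the same $s_O$ and the opposite $b$. The parents cannot distinguish these two individuals, so the conditional information at $\mathbf y$ is $\ln2$.

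*Case $A\ne O$.* With probability at least $\frac34$, no other draw has label $j$. Within the database, $\mathbf y$ then determines $s_A$ and hence $s_O$. Given $\mathbf y$, the individual for $O$ is uniform among the $n'$ ordinary draws with that sign. The conditional information is the entropy of $b$ among these draws.

Independently of the event about $j$, we have $n'\ge2$ with probability at least $\frac38$. A bit with mean $q$ has entropy at least $4q(1-q)\ln2$. Given $n'\ge2$, the expected entropy of $b$ is therefore at least $(1-1/n')\ln2\ge\frac12\ln2$.

In both cases the expected conditional information is at least $\frac3{128}\ln2$. Summing over labels gives $\mathbb EU\ge\delta\ln2/60$.

Let $\hat\delta$ be the sum over types of the fraction of special draws. Then $U\le\hat\delta\ln2$. Every nonzero $\delta_A$ is at least $1/(4N_A)$, so

$$\mathbb E\hat\delta^2\le\delta^2+\sum_A\delta_A/N_A\le5\delta^2 .$$

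The Paley–Zygmund inequality gives $\Pr(U\ge\delta\ln2/120)\ge1/72000$. ∎

*Proof of Theorem 1.* Corollary 1 gives sufficiency. Conversely, suppose that $\hat g-\lambda$ is uniformly locally consistent. By Theorem 2(a), eventually $\lambda>c\min\{1,\rho\}$.

Fix $0<\varepsilon<\ln2$. Make the parents constant, and let $(Z,X)$ be a function of $O$ with a fixed law of mutual information $\varepsilon$. Then $\Pr(\hat g\le2\varepsilon)$ depends only on $N_O$. It is positive for each $N_O$, since all draws may coincide, and it tends to 1 as $N_O\to\infty$. It is therefore bounded away from zero, which forces $\lambda<2\varepsilon$ eventually. Since $\varepsilon$ is arbitrary, $\rho\to0$. ∎

### Arbitrary Estimators and Gain Functions

We use three published facts. In the first two, $c_0>0$ is an absolute constant, $M$ is sufficiently large, and $q,u$ are distributions on $M$ points. A test must succeed with probability at least $4/5$.

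1. For uniform $u$, distinguishing $\|q-u\|_1\le1/512$ from $\|q-u\|_1\ge1/4$ requires more than $c_0M/\ln M$ samples from $q$ (Valiant and Valiant 2011; Canonne et al. 2022).
2. If both distributions are unknown, distinguishing $q=u$ from $\|q-u\|_1\ge1/4$ is impossible with at most $c_0M^{2/3}$ samples from each (Valiant 2011; Chan et al. 2014).
3. $\mathrm{TV}(\mathrm{Bin}(N,a),\mathrm{Poi}(Na))\le a$ (Barbour and Hall 1984).

*Proof of Theorem 2(b) and (c).* Use all $M$ labels; by (3), $W/36\le M\le W$. Fix $0<\delta\le1/1024$ and distributions $q,u$ on the labels. For $j\in\mathcal L_A$, let an individual for $A$ have label $j$ and sign $+1$ with probability $\delta u_j/2$. Let it have label $j$ and sign $-1$ with probability $\delta q_j/2$. Otherwise it is ordinary. The probabilities $\delta_A$ of being special sum to $\delta$.

Put $\nu_j=(u_j+q_j)/2$ and $J=\sum_j\nu_j\psi(\theta_j)$. Since $\sum_j\nu_j|\theta_j|=\|q-u\|_1/2$,

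$$\|q-u\|_1^2/8\le J\le\|q-u\|_1/2 .$$

The probability that exactly one variable is special, with label $j$, lies between $(1-\delta)\delta\nu_j$ and $\delta\nu_j$. The probability of two or more special variables is at most $\delta^2/2$. By (4),

$$(1-\delta)\delta J\le g\le\delta J+\delta^2/2 .$$

Thus $g\le\delta/512$ if $\|q-u\|_1\le1/512$, and $g\ge3\delta/512$ if $\|q-u\|_1\ge1/4$. If $q=u$, then $g=0$.

We can simulate the whole database from few samples. Independently draw $\mathrm{Poi}(\delta N/2)$ labels from $u$ with sign $+1$, and $\mathrm{Poi}(\delta N/2)$ labels from $q$ with sign $-1$. Send each label to its type. Pad each type to size $N$ with ordinary individuals, discarding any excess. Then shuffle each type and add the signs $b$.

The numbers of labels sent to the types are independent $\mathrm{Poi}(N\delta_A)$ variables. In a true database they are independent $\mathrm{Bin}(N,\delta_A)$ variables. Given these numbers, the two experiments agree. By Fact 3, their total variation distance is at most $\sum_A\delta_A=\delta$. By Markov's inequality, with probability at least $0.96$ the simulation uses at most $25\delta N$ samples from each distribution. So a database procedure with success probability $0.9$ yields a test with this sample budget and success probability above $4/5$.

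For (b), take $u$ uniform and $\delta=\min\{1/1024,\ c_0M/(25N\ln M)\}$. Suppose that an estimator had error below $\delta/512$ with probability at least $0.9$ on every structure. Comparing it with $\delta/256$ would contradict Fact 1.

For (c), take $\delta=1/1024$ and apply Fact 2. ∎

## A Single Network

In Theorem 2, the schema grows with the family. We now fix the schema to be one population with one symmetric Boolean relation $R$. Let $F$ list the terms $R(A_i,A_j)$ for $1\le i<j\le k$. Then $p$ is the law of the graph induced by $k$ independent vertex draws, and $W=k2^{k-1}$.

**Theorem 3** *(a) For every network, every $k\ge2$ and every $N\ge k2^{k-1}$,*

$$\mathbb E\,\mathrm{KL}(P_{\mathcal D}\|p)\le\frac{64\,k2^k}{N},\qquad \mathbb E\,\mathrm{TV}(P_{\mathcal D},p)\le\sqrt{\frac{32\,k2^k}{N}} .$$

*(b) Let $k$ be sufficiently large and $N\le k2^k/32$. For every estimator $Q$ of $p$, some finite simple graph has $\mathbb E\,\mathrm{TV}(Q,p)\ge1/12$ under uniform vertex sampling.*

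Both $p$ and $P_{\mathcal D}$ are invariant under relabeling, so the theorem also holds for distributions on isomorphism classes. By Pinsker's inequality, the worst-case likelihood bias $\kappa$ is at least $1/72$ in the range of (b).

*Proof.* Part (a) follows from Proposition 1(c) and Pinsker's inequality. For (b), we choose a network at random.

*The network.* Take $L=k^3$ ordinary vertices, each of weight $(1-1/k)/L$. Join each pair independently with probability $1/8$, and call the resulting graph $G$. Add $M=2^{k-3}$ pairwise nonadjacent special vertices, each of weight $1/(kM)$. Their adjacency rows $f_1,\dots,f_M\in\{0,1\}^L$ are independent and uniform. The weights are rational, so duplicating vertices gives an equivalent unweighted simple graph. Write $p_f$ for the resulting distribution.

Obtain $f'$ from $f$ by redrawing the rows of all special vertices absent from the database. The database is unchanged, and $(\mathcal D,G,f)$ and $(\mathcal D,G,f')$ have the same law. By the triangle inequality,

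$$\mathbb E\,\mathrm{TV}(Q,p_f)\ge\tfrac12\,\mathbb E\,\mathrm{TV}(p_f,p_{f'}).\tag{5}$$

Probabilities below include the choice of the network.

*Special vertices can be recognized.* With probability $1-o(1)$, a fresh list of $k$ draws has no repetition and contains at most $\sqrt k$ special vertices. Chernoff bounds then show that, with probability $1-o(1)$, the special vertices are exactly those of degree above $k/4$ in the induced graph.

*Ordinary vertices can be identified.* This step is a variant of the asymmetry argument of Erdős and Rényi (1963). Fix an injection $\phi$ of $k-1$ positions into the ordinary vertices. Let $\phi'$ be another injection that differs from it at $t$ positions. At least $t(k-3)/2$ unordered pairs $e$ of positions have $\phi(e)\ne\phi'(e)$.

If both injections induce the same graph, each such pair imposes the constraint $G(\phi(e))=G(\phi'(e))$. A constraint shares an edge indicator with at most two others. So at least a third of the constraints can be chosen on disjoint indicators, and each holds with probability $25/32$. The probability that some $\phi'\ne\phi$ induces the same graph is therefore at most

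$$\sum_{t\ge1}(kL)^t(25/32)^{t(k-3)/6}=o(1).$$

*A separating event.* Let $\mathcal B$ be the set of graphs on $k$ positions that satisfy two conditions:

- Exactly one position $v$ has degree above $k/4$.
- The graph cannot be induced in $(G,f')$ by a special vertex at $v$ and distinct ordinary vertices elsewhere.

Since special vertices can be recognized, $\mathbb E\,p_{f'}(\mathcal B)=o(1)$.

Now draw $k$ fresh vertices from $(G,f)$. With probability $(1-1/k)^{k-1}\ge1/e$, exactly one is special. Condition on this. Let $i$ be that vertex, and let $\phi$ list the others.

The probability that $i$ occurs in the database is at most $N/(kM)\le1/4$. If it does not occur and $\phi$ is injective, then $f_i\circ\phi$ is uniform on $\{0,1\}^{k-1}$ and independent of $f'$. It equals one of the $M$ rows $f'_{i'}\circ\phi$ with probability at most $M/2^{k-1}=1/4$.

Exclude these two events, and the events of probability $o(1)$ on which recognition or identification fails. The induced graph then belongs to $\mathcal B$. Hence $\mathbb E\,p_f(\mathcal B)\ge1/(2e)-o(1)$. By (5), the average risk of $Q$ is at least $1/(4e)-o(1)$, which exceeds $1/12$ for large $k$. Some network attains at least the average. ∎

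## Conclusions

For admissible families, a penalized frequency likelihood can be made uniformly locally consistent exactly when $\sum_AT_A/N_A\to0$. With Boolean terms, the required sample size is exponential in the number of terms that share one variable. When that number is bounded, it is only linear in the number of variables. For the $k$-vertex subgraph distribution of a single network, the database frequency is optimal among all estimators up to a constant factor in sample size, at small constant error.

Two gaps remain for procedures other than penalized gains. Our bounds for estimating the gain differ by a factor $\log W$, and those for testing exact independence are $W^{2/3}$ and $W$. Neither lower bound can be raised to $W$ for all admissible families. With one population variable, at constant accuracy, $O(W/\log W)$ samples suffice for estimation (Valiant and Valiant 2011) and $O(W^{6/7})$ for testing (Canonne et al. 2018). We do not know whether these savings extend to families with many population variables.

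## References

Applebaum, B.; Ishai, Y.; and Kushilevitz, E. 2006. Cryptography in NC⁰. *SIAM Journal on Computing* 36(4):845–888.

Barbour, A. D., and Hall, P. 1984. On the rate of Poisson convergence. *Mathematical Proceedings of the Cambridge Philosophical Society* 95(3):473–480.

Canonne, C. L.; Diakonikolas, I.; Kane, D. M.; and Stewart, A. 2018. Testing conditional independence of discrete distributions. In *STOC*.

Canonne, C. L.; Jain, A.; Kamath, G.; and Li, J. 2022. The price of tolerance in distribution testing. In *COLT*. arXiv:2106.13414.

Chan, S.-O.; Diakonikolas, I.; Valiant, G.; and Valiant, P. 2014. Optimal algorithms for testing closeness of discrete distributions. In *SODA*.

Chickering, D. M., and Meek, C. 2002. Finding optimal Bayesian networks. In *UAI*, 94–102.

Erdős, P., and Rényi, A. 1963. Asymmetric graphs. *Acta Mathematica Academiae Scientiarum Hungaricae* 14:295–315.

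Friedman, N., and Yakhini, Z. 1996. On the sample complexity of learning Bayesian networks. In *UAI*.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58:13–30.

Jensen, D., and Neville, J. 2002. Linkage and autocorrelation cause feature selection bias in relational learning. In *ICML*.

Klusowski, J. M., and Wu, Y. 2018. Counting motifs with graph sampling. In *COLT*. arXiv:1802.07773.

Kuželka, O.; Wang, Y.; Davis, J.; and Schockaert, S. 2018. Relational marginal problems: Theory and estimation. In *AAAI*. arXiv:1709.05825.

Kuželka, O.; Wang, Y.; and Schockaert, S. 2018. VC-dimension based generalization bounds for relational learning. arXiv:1804.06188.

Lovász, L. 2012. *Large Networks and Graph Limits*. American Mathematical Society.

Paninski, L. 2003. Estimation of entropy and mutual information. *Neural Computation* 15(6):1191–1253.

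Schulte, O. 2011. A tractable pseudo-likelihood function for Bayes nets applied to relational data. In *SIAM SDM*, 462–473.

Schulte, O., and Gholami, S. n.d. Consistent Bayesian network scores for multi-relational data. Simon Fraser University.

Schulte, O., and Gholami, S. 2017. Locally consistent Bayesian network scores for multi-relational data. In *IJCAI*, 2693–2700.

Shervashidze, N.; Vishwanathan, S. V. N.; Petri, T.; Mehlhorn, K.; and Borgwardt, K. 2009. Efficient graphlet kernels for large graph comparison. In *AISTATS*.

Steinberg, Y. 1998. Resolvability theory for the multiple-access channel. *IEEE Transactions on Information Theory* 44(2):472–487.

Valiant, G., and Valiant, P. 2011. Estimating the unseen: An n/log(n)-sample estimator for entropy and support size, shown optimal via new CLTs. In *STOC*.

Valiant, P. 2011. Testing symmetric properties of distributions. *SIAM Journal on Computing* 40(6):1927–1968.
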